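# How Robust Is UCB to Action Erasures?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the action-erasure model of Hanna, Karakas, Yang and Fragouli, each instruction of a bandit learner is silently lost with probability $\epsilon$, and the agent then repeats its previous arm. Standard algorithms are believed to fail in this model. We analyze UCB with no modification. For every $\epsilon<1$, its regret is almost surely logarithmic. With noisy rewards, its asymptotic regret is $O(\sum_i(1/\Delta_i+\Delta_i/(1-\epsilon))\log T)$. This is the rate of the algorithm designed for the channel, although UCB knows neither $\epsilon$ nor $T$. We find the exact constant as $\epsilon\to1$, and show that Thompson sampling pays at least order $(1-\epsilon)^{-2}\log T$. The expected regret has a phase transition. For UCB1 it is logarithmic on every instance with a unique best arm if $\epsilon\le3/5$, and polynomial on some such instance if $\epsilon>e^{-1/2}\approx0.607$.

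## I. Introduction

Hanna et al. [1] introduced multi-armed bandits (MABs) in which the learner reaches its agent through an erasure channel. The agent keeps playing the last arm it received. The learner sees every reward but is never told which arm produced it.

The known algorithms for this model repeat each instruction about $\alpha=2\log T/\log(1/\epsilon)$ times and discard the rewards that may be stale. The stated motivation is that UCB and Thompson sampling are not robust to erasures [1], and can suffer linear regret [2]. We know of no analysis of either algorithm on this channel. So we ask: *what happens if the learner ignores the erasures?*

There is reason to expect failure, since for large $\epsilon$ most rewards that UCB credits to a suboptimal arm come from another arm. But UCB keeps sending an arm for as long as the rewards look good. This acts as a repetition code whose length adapts to the channel.

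Our results concern UCB with bonus $\sqrt{c\log t/N}$, where $c=2$ gives UCB1.

- For all $c>0$ and $\epsilon<1$, the regret is almost surely $O(\log T)$. The expected regret is always sublinear, and it is logarithmic if $c\ge\frac12+\frac{\epsilon}{1-\epsilon}$.
- With noisy rewards, UCB almost surely attains, asymptotically, the rate proved in [1] for their algorithm L-SAE. For atomless rewards and $\epsilon\to1$, it sends each suboptimal arm $(1+o(1))\,c\log T/(\sigma_1^2(1-\epsilon))$ times, where $\sigma_1^2$ is the variance of the best arm. This number does not depend on the gap.
- With three or more arms, the expected regret can grow with an exponent arbitrarily close to $1-c\log(1/\epsilon)$.
- Gaussian Thompson sampling loses a factor of at least $(1-\epsilon)^{-2}$, although it matches UCB on a clean channel.

These results are for a fixed instance as $T\to\infty$. They do not replace the finite-time bounds of [1].

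### A. Related Work

**MAB with Action Erasures.** L-SAE has regret $O(K\log T/(1-\epsilon)+\sum_i\log T/\Delta_i)$ with high probability [1]. Later work treats several agents [2], acknowledgments [3], and best-arm identification [4], [5]. The algorithms of [1], [2] need an upper bound on $\epsilon$, and [3] uses acknowledgments to remove this need. Our almost sure bounds require neither.

**Behavior of Standard Algorithms.** Fan and Glynn prove strong laws for UCB and Thompson sampling [6]. They also show that misspecified or Markovian rewards can make the expected regret polynomial [7]. Our lower bound uses the failure mode identified there and in [8], namely early underestimation of the best arm. In those works each arm has its own reward process, whereas here the learner's switches decide which rewards are misattributed.

Boone [9] observed that UCB explores in bursts prolonged by good rewards, and contrasted this with randomized policies. That is the mechanism we use. Stirn and Jebara [10] study Thompson sampling when the played arm is a memoryless random function of the requested arm.

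**MAB with Corruption.** A logarithmic amount of adversarial corruption can defeat UCB [11]. Our results therefore cannot follow from counting the corrupted rewards.

**Probabilistic Tools.** We use random walk duality [12] and Lindley's queue recursion [13]. The exponent $2(1-\epsilon)/(1+\epsilon)$ below is the one in León and Perron's Hoeffding bound for Markov chains [14]. Inequality (5) is a form of their two-state estimate, and we include a direct proof.

### B. Paper Organization

Section II fixes the model, and Section III explains the difficulty. Section IV proves that UCB recovers from erasures, and Section V computes the cost. Section VI contains the lower bounds.

## II. Problem Formulation

**MAB Setup.** There are $K\ge2$ arms with independent rewards in $[0,1]$. Arm $i$ has mean $\mu_i$ and variance $\sigma_i^2$. The best arm is unique, and we call it arm 1. Let $\Delta_i=\mu_1-\mu_i$ and $\Delta_{\min}=\min_{i\ne1}\Delta_i$.

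**Channel and Agent.** In round $t$ the learner *sends* an arm $a_t$. The transmission is erased with probability $\epsilon\in(0,1)$, independently of everything else. The agent *plays* $\tilde a_t=\tilde a_{t-1}$ if it is erased, and $\tilde a_t=a_t$ otherwise. The arm $\tilde a_0$ is uniform. The learner observes only the reward $r_t$ of $\tilde a_t$. Let $\mathcal F_t$ be the full history, including erasures. Logarithms are natural, and
$$p=1-\epsilon,\qquad \ell=\log(1/\epsilon),\qquad \beta=\frac{2(1-\epsilon)}{1+\epsilon}=2\tanh(\ell/2)<\min\{\ell,2\}.$$

**Learner Operation.** Let $N_i(t)$ count the rounds up to $t$ in which arm $i$ was sent, and let $\hat\mu_i(t)$ be the average reward in those rounds. UCB [15] first sends each arm once. For $t\ge K$ it chooses $a_{t+1}$ to maximize
$$U_i(t)=\hat\mu_i(t)+\sqrt{c\log t/N_i(t)},$$
with a fixed tie-breaking rule. Every arm is sent infinitely often, because an abandoned arm would have an index of order $\sqrt{\log t}$, while arms sent infinitely often have index $o(\sqrt{\log t})$.

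**Performance Metric.** The regret is $R_T=\sum_{t\le T}\Delta_{\tilde a_t}$. Implied constants may depend on $c$, $\epsilon$ and the instance.

## III. Motivation and Challenges

**Suboptimal Arms.** Fix $0<\eta\le p\Delta_{\min}/4$. A reward credited to an arm $i\ne1$ has conditional mean at most $\mu_1-p\Delta_i$. Let $L_i$ be the last $n$ for which the first $n$ such rewards average at least $\mu_1-p\Delta_i+\eta$, or $0$ if there is none. By the Azuma–Hoeffding inequality, $L_i$ has an exponential tail. Moreover,
$$U_i(t)\ge\mu_1-2\eta\quad\Longrightarrow\quad N_i(t)\le L_i+\frac{c\log t}{(p\Delta_i-3\eta)^2}.\tag{1}$$

**Sent and Played Arms.** Summing $\mathbb E[\Delta_{\tilde a_t}\mid\mathcal F_{t-1}]=p\Delta_{a_t}+\epsilon\Delta_{\tilde a_{t-1}}$ gives
$$\Big|R_T-\sum_i\Delta_iN_i(T)\Big|\le\frac{1+|M_T|}{p},\tag{2}$$
where $M$ is a martingale with increments bounded by 1. Its $t$-th increment has conditional variance at most $p\Delta_{a_t}+\epsilon\Delta_{\tilde a_{t-1}}$. The martingale strong law thus gives $R_T=(1+o(1))\sum_i\Delta_iN_i(T)+O(1)$ almost surely, for any learner. It is enough to count sends.

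**The Best Arm.** The usual analysis fails because $U_1(t)$ is no longer an upper confidence bound. Each time the learner returns to arm 1, that arm may be credited with a burst of bad rewards. This can repeat indefinitely.

**Switching.** What limits the damage is that a new burst requires the learner to leave arm 1, and leaving is difficult. An arm $i$ that is not sent in rounds $s+1,\dots,t$ satisfies
$$U_i(t)\le U_i(s)\sqrt{\frac{\log t}{\log s}}\le U_i(s)\Big(1+\frac{t-s}{2s\log s}\Big).\tag{3}$$
Let $V_t=\max_{i\ne a_{t+1}}U_i(t)$ be the second largest index. Applying (3) to the $K-1$ arms not sent in round $t+1$ shows that
$$V_t/\sqrt{\log t}\ \text{ is nonincreasing.}\tag{4}$$

## IV. UCB Recovers from Erasures

**Theorem 1.** *Let $c>0$ and $\epsilon\in(0,1)$. On every instance:*

*(a) Almost surely, $\limsup_T R_T/\log T\le\sum_{i\ne1}c/(p^2\Delta_i)$.*

*(b) If $c\beta\ge1$, the same bound holds for $\limsup_T\mathbb E[R_T]/\log T$. If $c\beta<1$, then $\mathbb E[R_T]=O(T^{1-c\beta})$.*

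*(c) If the reward of the best arm is deterministic, (b) holds with $\beta$ replaced by any number in $(0,\ell)$.*

The proof uses a lemma that weighs the harm of one erased round against the benefit of one reception.

**Lemma 1.** *Let $X_1,X_2,\ldots\in[0,1]$ be i.i.d. with mean $\mu$. Let $\theta,g>0$ satisfy $\nu:=\theta+g/2\le\mu$. Put $\lambda=2\beta g$ and*
$$P_k=\exp\Big(\lambda\sum_{l\le k}(\theta-X_l)\Big),\qquad \zeta=\inf\{k:P_k>1\},\qquad Q=\mathbb E[P_\zeta;\zeta<\infty].$$
*Then $(P_k)$ is a supermartingale, and $\epsilon e^{\lambda\theta}+pQ\le1-p(\mu-\nu)$.*

*Proof.* Let $A=e^{\lambda\theta}-1$ and $B=1-e^{-\lambda(1-\theta)}$. We first show that
$$\frac\nu A-\frac{1-\nu}B\ge\frac1\beta-\frac12=\frac\epsilon p.\tag{5}$$
For $x>0$, the function
$$f(x)=\frac1{e^x-1}-\frac1x+\frac12=\sum_{k\ge1}\frac{2x}{x^2+4\pi^2k^2}$$
is positive and increasing, and $f(x)/x$ decreases from $1/12$. With $u=1-2\theta$, the left side of (5) equals
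$$\frac1{\beta(1-u^2)}-\frac12+F,\qquad F=\nu f(\lambda\theta)-(1-\nu)f(\lambda(1-\theta)).$$
It suffices to show $F\ge-u^2/\beta$. If $u\le0$, then $F\ge0$. If $u>0$, then $f(\lambda(1-\theta))\le f(\lambda\theta)(1-\theta)/\theta$, so
$$F\ge\frac{f(\lambda\theta)}\theta\Big(\frac g2-u\Big)\ge-\frac{\beta g}6\Big(u-\frac g2\Big)^+\ge-\frac{\beta u^2}{12}\ge-\frac{u^2}\beta.$$

Now let $\psi=\mathbb E[P_1]$. Convexity and (5) give
$$1-\psi\ge\mu B-(1-\mu)A\ge B(\mu-\nu+A\epsilon/p)>0.$$
Hence $(P_k)$ is a supermartingale that tends to 0. Stopping it at $\zeta$ gives
$$Q\le1-(1-\psi)\sum_{k\ge0}\mathbb E[P_k;\zeta>k].$$
Reversing the first $k$ increments turns $\{\zeta>k\}$ into $\{P_k=\min_{l\le k}P_l\}$. The sum is therefore the expected total of all weak record lows of $P$. There are infinitely many of these, the first is $P_0=1$, and each is at least $1-B$ times the previous one. So the sum is at least $1/B$. This gives $1-Q\ge\mu-\nu+A\epsilon/p$, which is the claim. $\blacksquare$

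*Proof of Theorem 1.* Let $m=\mu_1-\eta$, and define
$$D_t=N_1(t)(m-\hat\mu_1(t)),\qquad \Phi_t=(D_t^+)^2/N_1(t).$$
Call a time $t\ge K$ *low* if $U_1(t)<m$, or equivalently if $\Phi_t>c\log t$. Let $\Phi^\star$ be the supremum of $\Phi_t$ over low times with $a_{t+1}\ne1$, or $0$ if there are none. We will prove
$$\mathbb E[e^{\beta\Phi^\star}]<\infty.\tag{6}$$

**Step 1: Runs.** A *run* is a maximal interval of rounds $s+1,\dots,s+\tau$ after round $K$ in which arm 1 is sent. We say that it starts at $s$ and ends at $s+\tau$. Its *weight* is
$$Z=e^{\beta\Phi_{s+\tau}}\,\mathbf 1\{s+\tau\text{ is low}\}.$$
Let $G$ be the number of consecutive erasures from round $s+1$. Let $X_l$ be the reward that arm 1 would give in round $s+G+l$. These variables are independent of each other and of $\mathcal F_s$. Put $Y_k=\sum_{l\le k}(m-X_l)$.

The map $(D,N)\mapsto(D^+)^2/N$ is subadditive. Hence
$$D_{s+\tau}\le D_s+G+\sup_{k\ge0}Y_k,\qquad \Phi_{s+\tau}\le\Phi_s+W,\qquad W:=G+\sup_{k\ge1}\frac{(Y_k^+)^2}k.\tag{7}$$
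Hoeffding's inequality shows that $\sup_kY_k$ has an exponential tail, and that
$$\mathbb P\Big[\sup_k(Y_k^+)^2/k>x\Big]\le\sum_ke^{-2x-2\eta^2k}=O(e^{-2x}).$$
Since $\beta<\min\{\ell,2\}$, there is $q>1$ with $\mathbb E[e^{q\beta W}]<\infty$.

**Step 2: Runs whose start is not low.** Suppose a run starts at a large time $s$ with $U_1(s)\ge m$. Let $\delta=\eta/(8K)$. Since $a_s\ne1$, (3) and (4) give
$$V_t\ge m\sqrt{\log t/\log s}\ge\mu_1-2\eta\qquad\text{for }\delta s\le t<s.$$
By (1), outside an event of probability $e^{-\Omega(s)}$, every $i\ne1$ then has $N_i(s)\le\delta s+1$. We also have
$$D_s\le\sum_{t\le s}(m-r_t)+\sum_{i\ne1}N_i(s)=-\eta s+R_s+\sum_{t\le s}(\mu_{\tilde a_t}-r_t)+\sum_{i\ne1}N_i(s).$$
By (2) and Azuma–Hoeffding, $D_s\le-\eta s/2$ outside another event of probability $e^{-\Omega(s)}$.

A low end requires $D_{s+\tau}>0$. By (7), the probability that $s$ is not low and starts a run with a low end is therefore $e^{-\Omega(s)}$. For such a run, $Z\le s^{c\beta}e^{\beta W}$. Apply Hölder's inequality and sum over $s$. The runs whose start is not low have finite expected total weight.

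**Step 3: Runs whose start is low.** Let $\gamma=p\eta/2$. We show that there is a deterministic $s_0$ such that every run starting at a low time $s\ge s_0$ satisfies
$$\mathbb E[Z\mid\mathcal F_s]\le(1-\gamma/2)\,e^{\beta\Phi_s}.\tag{8}$$
Write $n=N_1(s)$, $g=m-\hat\mu_1(s)$ and $b=\sqrt{c\log s/n}$. Then $b<g\le m$, so $n>c\log s$. In this step, $o(1)$ terms tend to zero uniformly as $s\to\infty$.

Consider long runs first. At the end of a run some other arm has the largest index, so (3) gives $U_1(s+\tau)\le U_1(s)+\tau/(2s\log s)$. If the end is low and $s$ is large, then
$$\sum_{l\le\tau-G}X_l\le\sum_{l\le\tau}r_{s+l}\le(n+\tau)U_1(s+\tau)-nU_1(s)\le\tau(\mu_1-\eta/2).$$
By the strong law, the conditional probability of a low end with $\tau>k_0$ tends to zero as $k_0\to\infty$, uniformly in $s$ and the history. By (7) and Hölder's inequality, we can fix $k_0$ so that
$$\mathbb E[Z;\tau>k_0\mid\mathcal F_s]\le(\gamma/4)\,e^{\beta\Phi_s}.$$

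Now consider $\tau\le k_0$. Apply Lemma 1 with this $g$ and with $\theta=m+\eta/2-g/2$. It gives $\epsilon e^{\lambda\theta}+pQ\le1-\gamma$. Suppose $k=\tau-G>0$. Expanding the index yields
$$n\big(U_1(s+\tau)-U_1(s+G)\big)=\sum_{l\le k}X_l-k\big(\hat\mu_1(s)+b/2\big)+o(1).$$
Arm 1 has the largest index at time $s+G$, so by (3) the left side is at most $o(1)$. Since $\hat\mu_1(s)+b/2<\theta-\eta/2$, we get $\sum_{l\le k}X_l<k\theta$. Thus a short run that contains a reception has $\tau-G\ge\zeta$.

Let $\Pi_k=\exp(\lambda\sum_{l\le k}(\theta-r_{s+l}))$. Let $v_k$ be the supremum of $\mathbb E[\Pi_\tau/\Pi_k;\tau\le k_0\mid\mathcal F_{s+k}]$ over continuations of $\mathcal F_s$ with $\tau>k$ and $G\ge k$. If the next transmission is received, the previous paragraph and optional stopping bound this expectation by $Q$. If it is erased, $\Pi$ grows by a factor of at most $e^{\lambda\theta}$. Hence
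$$v_{k_0}=0,\qquad v_k\le\epsilon e^{\lambda\theta}\max\{1,v_{k+1}\}+pQ.$$
Backward induction gives $v_0\le1-\gamma$.

With $Y=\sum_{l\le\tau}(m-r_{s+l})$ and $\tau\le k_0$, we have
$$\Phi_{s+\tau}-\Phi_s\le2gY-g^2\tau+\frac{(Y-g\tau)^2}{n+\tau}\le\frac{\log\Pi_\tau}\beta+\frac{k_0^2}n.$$
Short runs therefore contribute at most $(1-\gamma+o(1))e^{\beta\Phi_s}$. This proves (8).

**Step 4: Summation.** Let $Z_j$ be the weight of the $j$-th run, with $Z_0=0$. Enlarge $s_0$ so that $c\log s_0>1$. Before the first run $\Phi\le1$, so that run cannot start at a low time $s\ge s_0$.

Between runs, $\Phi$ is constant and $U_1$ increases. So if run $j$ starts at a low time $s\ge s_0$, then $e^{\beta\Phi_s}=Z_{j-1}$. Steps 2 and 3, with (7) for starts before $s_0$, give
$$\mathbb E[Z_j]\le(1-\gamma/2)\,\mathbb E[Z_{j-1}]+e_j,\qquad\sum_je_j<\infty.$$
Thus $\sum_j\mathbb E[Z_j]<\infty$. Since $e^{\beta\Phi^\star}\le e^\beta+\sum_jZ_j$, we obtain (6).

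Put $\rho=e^{\Phi^\star/c}$, so that $\mathbb E[\rho^{c\beta}]<\infty$. If $t\ge\rho$ and $a_{t+1}=i\ne1$, then $U_i(t)\ge U_1(t)\ge m$. By (1),
$$N_i(T)\le1+\min\{\rho,T\}+L_i+\frac{c\log T}{(p\Delta_i-3\eta)^2}.$$
When $c\beta<1$, we have $\min\{\rho,T\}\le\rho^{c\beta}T^{1-c\beta}$. Parts (a) and (b) follow from (2), since $\eta$ can be arbitrarily small.

For (c), take any $\beta\in(0,\ell)$. Now $W=G$ and $\zeta=\infty$, so $Q=0$. Also $\lambda\theta\le\beta(\theta+g/2)^2\le\beta$. The same proof applies with $\gamma=1-\epsilon e^\beta$, and Lemma 1 is not needed. $\blacksquare$

**Corollary 1.** *If $K=2$ and $c>1/2$, then $\mathbb E[R_T]=O(\log T)$ for every $\epsilon<1$.*

*Proof.* By (1) and (2), it suffices to show that $\mathbb P[a_{t+1}=2,\ U_1(t)<\mu_1-2\eta]$ is summable. Consider this event.

If $N_1(t)\ge\eta t/4$, then $\Phi^\star\ge\eta^3t/4$. By (6), this has exponentially small probability.

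Otherwise, (2) and Azuma–Hoeffding bound the total reward by $t(\mu_2+\eta/2)$, except with exponentially small probability. For large $t$ this gives $U_1(t)\le U_2(t)\le\mu_2+\eta$. But every reward credited to arm 1 has conditional mean at least $\mu_2+p\Delta_2\ge\mu_2+4\eta$. The probability is therefore at most $\sum_n\exp(-2n(3\eta+\sqrt{c\log t/n})^2)=O(t^{-2c})$. $\blacksquare$

## V. UCB Repeats Its Own Instructions

The factor $p^{-2}$ in Theorem 1 corresponds to exploring with isolated transmissions, which dilutes each gap to $p\Delta_i$. With noisy rewards UCB does much better. Let $\sigma=\min_j\sigma_j$.

**Theorem 2.** *Let $c>0$ and $i\ne1$.*

*(a) If $p\le\sigma^2/4$, then almost surely*
$$\limsup_T\frac{N_i(T)}{\log T}\le c\Big(\frac1{\Delta_i}+\frac4{\sigma\sqrt p}\Big)^2.$$

*(b) Fix an instance with $\sigma_1>0$, and fix $\xi>0$. For all $\epsilon$ close enough to 1, almost surely*
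$$\limsup_T\frac{N_i(T)}{\log T}\le\frac{(1+\xi)c}{\sigma_1^2p}.$$
*If the reward distributions have no atoms, or if $K=2$, then also*
$$\liminf_T\frac{N_i(T)}{\log T}\ge\frac{(1-\xi)c}{\sigma_1^2p}.$$

*Proof.* All asymptotic statements below hold almost surely.

**Step 1: The index behaves like a queue.** By Theorem 1, a suboptimal arm is sent or played in only $O(\log t)$ of the first $t$ rounds. Hence $U_1(t)=\mu_1+O(t^{-1/3})$. Arm 1 has had the largest index within the last $O(\log t)$ rounds. This gives $N_i(t)\ge(c-o(1))\log t$ and, by (4), $V_t\le\mu_1+O(t^{-1/3})$.

Call $N_i(t)(U_i(t)-\mu_1)$ the *height* of arm $i$. It is at least $-o(1)$ when $a_{t+1}=i$, and at most $o(1)$ otherwise. In a round in which $i$ is not sent, it increases by $O(1/t)$.

For $n\ge2$, let $t_n$ be the round of the $n$-th send of $i$. Let $h_n$ and $b_n$ be the height and the bonus of $i$ at time $t_n-1$. Put
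$$y_n=\mu_1-r_{t_n},\qquad H_n=\tilde a_{t_n-1},\qquad J_n=\tilde a_{t_n},\qquad x_n=h_n^++b_n/2-y_n.$$
The definition of the height gives
$$nb_n=h_n+\sum_{k<n}y_k+O(1).\tag{9}$$
The height just after round $t_n$ is $x_n+o(1)$. If $t_{n+1}=t_n+1$, then $H_{n+1}=J_n$. Otherwise both $x_n^+$ and $h_{n+1}$ are $o(1)$. In either case we have Lindley's recursion $h_{n+1}=x_n^++o(1)$.

Let $\underline b=\liminf b_n$ and $\bar b=\limsup b_n\le1$. All limit points of $N_i(T)/\log T$ lie in $[c/\bar b^2,\ c/\underline b^2]$. It remains to bound $\underline b$ and $\bar b$.

**Step 2: A balance equation.** Fix $S\subseteq[K]\setminus\{i\}$ and $A\ge\kappa>0$. For $d\in[0,1]$, define
$$\Lambda(x,j)=x^+-\mathbf 1\{j\in S\}\frac{1-e^{-\kappa x^+}}A,\qquad w_n(d)=y_n+\Lambda(h_n^++d-y_n,J_n)-\Lambda(h_n,H_n).$$
The variables $w_n(d)$ are uniformly bounded, nondecreasing in $d$, and 1-Lipschitz in $d$. By Step 1, $\Lambda(h_{n+1},H_{n+1})=\Lambda(x_n,J_n)+o(1)$. Telescoping and (9) give
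$$b_n=\frac1n\sum_{k<n}w_k(b_k/2)+o(1).\tag{10}$$

Let $I_n=(h_n^++d-y_n)^-\in[0,1]$, where $x^-=\max\{-x,0\}$. For a reward $X^{(j)}$ of arm $j$, let
$$\phi_j(\kappa,d)=\epsilon\,\mathbb E\big[e^{\kappa(\mu_1-X^{(j)}-d)}\big].$$
Write $\mathbb E_n$ for expectation given $\mathcal F_{t_n-1}$. We use the identity $1-e^{-\kappa x^+}=(1-e^{-\kappa x})+(e^{\kappa x^-}-1)$. Since $J_n$ equals $H_n$ on an erasure and $i$ otherwise,
$$\mathbb E_n[w_n(d)]=d+\mathbb E_n\Big[I_n-\frac{e^{\kappa I_n}-1}A\mathbf 1\{J_n\in S\}\Big]+\frac{\mathbf 1\{H_n\in S\}}A\Big(p+(\phi_{H_n}(\kappa,d)-1)e^{-\kappa h_n^+}\Big).\tag{11}$$
By the martingale strong law, averages of these bounded variables differ by $o(1)$ from averages of their conditional expectations. The Lipschitz property makes this hold for all $d$ at once, so $d$ may depend on the sample path.

**Step 3: Lower bound on $\underline b$.** Take $S=[K]\setminus\{i\}$ and $A=e^\kappa-1$. The middle term of (11) is then nonnegative. Suppose $0\le d\le\underline b/2$ and $\phi_j(\kappa,d)\ge1$ for all $j\ne i$. Then (10) and (11) give
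$$b_n\ge d+\frac pA\cdot\frac{\#\{k<n:H_k\ne i\}}n-o(1).$$
Since $\mathbb E_k[y_k]\ge\Delta_i\mathbf 1\{H_k=i\}$, equation (9) gives $\#\{k<n:H_k=i\}\le nb_n/\Delta_i+o(n)$. Therefore
$$\underline b\ge d+\frac p{e^\kappa-1}\Big(1-\frac{\underline b}{\Delta_i}\Big).\tag{12}$$

For (a), choose $d=0$ and $\kappa=2\sqrt p/\sigma\le1$. The bound $e^x\ge1+x+x^2/3$ for $x\ge-1$ gives $\phi_j\ge\epsilon(1+4p/3)\ge1$. Then (12) yields $1/\underline b\le1/\Delta_i+2\kappa/p$, which proves (a).

For (b), take $\kappa=z\sqrt p/\sigma_1$ with $z>0$ fixed. As $p\to0$,
$$\log\phi_1(\kappa,\sigma_1\sqrt p/2)=p\Big(\frac{(z-2)(z+1)}2+o(1)\Big).\tag{13}$$
If $\underline b\ge\sigma_1\sqrt p$, the upper bound in (b) holds. Otherwise take $z>2$ and $d=\underline b/2$. For small $p$, (13) gives $\phi_1\ge1$, because $\phi_1$ decreases in $d$. For $j\ne1$, Jensen's inequality gives $\phi_j\ge\epsilon e^{\kappa(\Delta_j-d)}\ge1$. So (12) yields $\underline b\ge(2/z-o(1))\sigma_1\sqrt p$ as $p\to0$. Choosing $z$ close to 2 proves the upper bound in (b).

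**Step 4: Upper bound on $\bar b$.** Assume that the rewards have no atoms or that $K=2$. We first show that
$$\sum_{k<n}x_k^-\,\mathbf 1\{J_k\ne1\}\le pn+o(n).\tag{14}$$
Call a maximal interval in which the agent plays suboptimal arms a *detour*. A detour near time $t$ has length $O(\log t)$. If sends $k$ and $k+1$ lie in the same detour, then $x_k=h_{k+1}+o(1)\ge-o(1)$. So, up to $o(n)$, the sum in (14) is at most the number of detours that contain one of the first $n$ sends of $i$.

Every detour except possibly the first begins with a reception. At most $pn+o(n)$ of the detours we are counting begin with a reception of $i$. For $K=2$ this proves (14).

Now consider a detour that contains a send of $i$ and begins with a reception of a fixed arm $j\notin\{1,i\}$. Let $s$ be the last round before it in which arm 1 was sent. Both $i$ and $j$ are sent within $O(\log s)$ rounds after $s$, so both have height $o(1)$ at time $s$. Put $\Psi_i(t)=N_i(t)(\mu_1-\hat\mu_i(t))^2$. Then $\Psi_i(s)$ and $\Psi_j(s)$ both equal $c\log s+o(1)$.

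Let $v$ be the last round before $s$ in which $i$ or $j$ was sent. Then $|\Psi_i(v)-\Psi_j(v)|=o(1)$, and distinct detours of this kind give distinct $v$.

In a round in which $i$ is sent, $\Psi_j$ does not change. The new value of $\Psi_i$ is eventually a monotone function of the reward, with slope at least $p\Delta_{\min}$ in absolute value, because $L_i<\infty$. The same holds with $i$ and $j$ exchanged. Since the rewards have no atoms, the conditional probability that such a round ends with $|\Psi_i-\Psi_j|\le\delta$ is at most some $\omega(\delta)$, where $\omega(\delta)\to0$ as $\delta\to0$.

By the martingale strong law, there are at most $(\omega(\delta)+o(1))(N_i(t_n)+N_j(t_n))$ such rounds $v$. Since $N_j(t_n)=O(n)$ and $\delta$ is arbitrary, their number is $o(n)$. This proves (14).

Take $S=\{1\}$, $A=\kappa$ and $d=\bar b/2$. The middle term of (11) is at most $\mathbb E_n[I_n\mathbf 1\{J_n\ne1\}]$, and $I_n\le x_n^-+o(1)$. Thus (10), (11) and (14) show that
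$$\phi_1(\kappa,\bar b/2)\le1\quad\Longrightarrow\quad\bar b/2\le p/\kappa+p.\tag{15}$$
If $\bar b\le\sigma_1\sqrt p$, the lower bound in (b) holds. Otherwise take $z<2$ in (13). Then (15) gives $\bar b\le(2/z)\sigma_1\sqrt p+2p$ for small $p$. Choosing $z$ close to 2 completes the proof. $\blacksquare$

Using Theorem 2(a) when $p\le\sigma^2/4$, and Theorem 1(a) otherwise, gives one bound for all channels.

**Corollary 2.** *If $\sigma>0$, then for every $\epsilon<1$, almost surely*
$$\limsup_T\frac{R_T}{\log T}\le\frac{16c}{\sigma^4}\sum_{i\ne1}\Big(\frac1{\Delta_i}+\frac{\Delta_i}{1-\epsilon}\Big).$$

**Observation.** With the variance-matched choice $c=2\sigma_1^2$, Theorem 2(b) says that UCB sends each suboptimal arm about $2\log T/(1-\epsilon)$ times. To first order, this is the repetition length $\alpha$ that [1] sets by hand.

The noise is needed. For two deterministic arms, $\phi_1\le1$ for every $\kappa$, and $x_k^-\le\Delta_2$. The proof of (15) then gives $\bar b\le2p\Delta_2$, so Theorem 1(a) is tight within a factor of 4.

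## VI. Lower Bounds

We first show that one early burst of erasures can dominate the expected regret.

**Theorem 3.** *Let $K\ge3$, $c>0$, $\epsilon\in(0,1)$ and $\xi>0$. There is an instance with a deterministic best arm on which UCB has $\mathbb E[R_T]\ge T^{1-c\ell-\xi}$ for all large $T$.*

*Proof.* Choose $0<\delta<p/8$ with $\log(1+\delta/2)>\delta^2/c$. Arm 1 always pays $1$, and arm 2 always pays $1-\delta$. Every other arm pays $\delta$ with probability $1-\delta$, and $0$ otherwise. Let $n=\lceil c\log T/(1-4\delta)^2\rceil$.

**Step 1: Arm 1 is underestimated.** Consider the history in which $\tilde a_0=3$, every transmission is erased, and the reward is $\delta$ when arm 1 is sent and $0$ otherwise. Along it $U_1>\delta$, so $N_j(t)\le1+c\delta^{-2}\log t$ for $j\ne1$. Hence $U_1(t)=\delta+O(\sqrt{\log t/t})$.

For large $n$, there is $t_0\in[n,(1+\delta)n]$ with $a_{t_0+1}=2$. Otherwise, for all $t\in[(1+\delta/2)n,(1+\delta)n]$,
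$$U_2(t)\ge\delta\sqrt{\frac{\log n+\log(1+\delta/2)}{\log n+\delta^2/c}}=\delta+\Omega(1/\log n)>U_1(t).$$
Suboptimal arms would then be sent $\Omega(n)$ times, a contradiction. Arm 1 is sent at some time in $[n/2,n]$, and $U_2(t)/\sqrt{\log t}$ is nonincreasing along this history. So $U_2(t_0)\le2\delta$.

Let $E$ be the event that this history occurs through round $t_0$ and the next transmission is received. Then
$$\mathbb P[E]\ge\frac pK\big(\epsilon(1-\delta)\big)^{(1+\delta)n}\delta^{O(\log n)}\ge T^{-c\ell-\xi/2},$$
provided $\delta$ is small enough and $T$ is large.

**Step 2: Arm 2 takes over.** On $E$, after $k\ge1$ consecutive sends of arm 2,
$$U_2(t_0+k)\ge U_2(t_0)+(1-3\delta)\frac k{t_0+k}.$$
For $t_0+k\le t_0^3$, (3) bounds every other index by
$$U_2(t_0)+2\delta\min\{k/t_0,1\}\le U_2(t_0)+4\delta\frac k{t_0+k}.$$
Since $7\delta<1$, arm 2 is sent through round $t_0^3=\Theta(\log^3T)$.

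**Step 3: Arm 1 is not sent again.** Fix a large constant $C\ge16c/p^2$. Given $E$, both of the following hold with probability $1-o(1)$:

- No $C\log T$ consecutive rounds in $(t_0,T]$ are erased.
- For $j\ge3$, $\hat\mu_j(t)\le1-p/2$ whenever $N_j(t)\ge C\log T$.

The second follows from Azuma–Hoeffding, since the rewards credited to $j$ have conditional mean at most $1-3p/4$. Assume both.

Let $t_0^3\le t<T$, and suppose that $\hat\mu_2\ge1-2\delta$ at all times from $t_0^3$ to $t$. At these times arm 1 is not chosen, because
$$U_1\le\delta+\sqrt{c\log T/N_1(t_0)}\le1-3\delta+o(1).$$
An arm $j\ge3$ with $N_j\ge C\log T$ is not chosen either, because $U_j\le1-p/4<1-2\delta$. So arms $j\ge3$ are sent $O(\log T)$ times, and only $O(\log^2T)$ rewards credited to arm 2 differ from $1-\delta$. Hence $\hat\mu_2(t+1)\ge1-\delta-o(1)$.

By induction, arm 1 is never played up to round $T$, and $R_T\ge\delta T$. Thus $\mathbb E[R_T]\ge(1-o(1))\,\delta T\,\mathbb P[E]$, which proves the theorem. $\blacksquare$

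Theorems 1 and 3 locate the phase transition.

**Corollary 3.** *For $K\ge3$, the supremum over instances of $\limsup_T\log\mathbb E[R_T]/\log T$ lies between $(1-c\ell)^+$ and $(1-2c\tanh(\ell/2))^+$. Over instances with a deterministic best arm, it equals $(1-c\ell)^+$. UCB1 has logarithmic expected regret on every instance if $\epsilon\le3/5$, and polynomial expected regret on some instance if $\epsilon>e^{-1/2}$.*

For general instances, we leave the window $0.6<\epsilon\le0.6065\ldots$ undecided. The exponent tends to 1 as $\epsilon\to1$. In this sense the warnings of [1], [2] are justified for the expected regret, although the regret is logarithmic on almost every path.

Finally, consider Gaussian Thompson sampling. After sending each arm once, it draws independent scores from $\mathcal N(\hat\mu_i(t),c/(2N_i(t)))$ and sends the arm with the highest score. This scaling matches the regret constant of UCB on a clean channel [6]. Under erasures it does not repeat its instructions, and reward noise does not help it.

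**Theorem 4.** *For Gaussian Thompson sampling, on every instance, almost surely*
$$\limsup_T\frac{R_T}{\log T}\ge\sum_{i\ne1}\frac c{(1-\epsilon)^2\Delta_i}.$$

*Proof.* Let $\pi_i(t)$ be the conditional probability of sending $i$ in round $t+1$. Then
$$\pi_i(t)\ge2^{-K}\,\mathbb P\Big[\mathcal N(0,1)>\big(\max_j\hat\mu_j(t)-\hat\mu_i(t)\big)\sqrt{2N_i(t)/c}\Big].$$
Lévy's extension of the Borel–Cantelli lemma gives $N_i(T)\to\infty$ and $N_i(T)\sim\sum_{t<T}\pi_i(t)$. Summing the Gaussian tail over $T/2\le t<T$ shows that, for $g>0$,
$$\limsup_t\big(\max_j\hat\mu_j(t)-\hat\mu_i(t)\big)\le g\quad\Longrightarrow\quad\liminf_T\frac{N_i(T)}{\log T}\ge\frac c{g^2}.\tag{16}$$
Taking $g=1$ gives $N_i(T)=\Omega(\log T)$.

We may restrict to the event $R_T=O(\log T)$, since otherwise the claim is immediate. On this event $\hat\mu_1\to\mu_1$. For $i\ne1$ we have $\limsup\hat\mu_i\le\mu_1-p\Delta_i$, so $\pi_i(t)\to0$. It follows that
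$$\sum_{t<T}\pi_i(t)\,\mathbf 1\{\tilde a_t\ne1\}=o(\log T).$$
By Lévy's lemma again, all but $o(N_i(T))$ sends of $i$ occur while the agent holds arm 1. Their rewards have conditional mean exactly $\mu_1-p\Delta_i$, so $\hat\mu_i\to\mu_1-p\Delta_i$. Apply (16) with $g=p\Delta_i$, and then (2). $\blacksquare$
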